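\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title{Forecasting Competitions under Arbitrary Correlation:\\ The Price of Incentives Is the Regret of Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work on forecasting competitions replaces the traditional rule, in which the highest score wins, by mechanisms that are at least approximately truthful when the events are independent or block correlated.
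We determine how well any mechanism can do when the events, and the forecasters' private information, are correlated arbitrarily.
In our model, $n$ Bayesian forecasters with a common prior submit confidential forecasts over $T$ rounds.
For every bounded scoring rule satisfying mild conditions, the optimal worst-case gap between the best forecaster and the winner equals, up to constant factors and for large $n$, the minimax regret of prediction with $n$ experts.
The traditional rule achieves this bound in every equilibrium.
For $\eta$-mixable rules it is optimal even in the leading constant: the gap is $(1+o(1))\ln(n)/\eta$ in long competitions, and does not grow with $T$.
We also give necessary and sufficient conditions on the correlation, matching up to polynomial dependence on the error parameters, for competitions in which all forecasts are due at once.
\end{abstract}

\section{Introduction}
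A forecasting competition is meant to discover which of $n$ contestants knows the most about a list of uncertain events.
The usual rule, called \emph{Simple Max}, scores every forecast and gives the prize to the highest total.
Contestants who only care about finishing first will misreport under this rule.
They may exaggerate \citep{lw07}, or hedge by an amount that does not vanish as events are added \citep{monroe25}.
In a large enough field they report nothing but zeros and ones \citep{fhmt26}.

The response has been to design other mechanisms.
\citet{witkowski23} give a truthful one, and \citet{fgtw21} show that Multiplicative Weights is approximately truthful and finds an $\epsilon$-optimal forecaster from $O(\log(n)/\epsilon^2)$ events.
Online versions of both have regret bounds of order at least $\sqrt T$ over $T$ rounds \citep{fgtw21,kmm25}.
These analyses assume independence.
\citet{fltw23} allow each event to depend strongly on $b$ others, at the cost of a factor $b^2$, and observe that unrestricted correlation makes selection impossible when all forecasts are due at once.
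They ask how far their condition is necessary, and whether one can handle Bayesian forecasters, who regard their rivals' reports as informative.
They also note that collecting forecasts in sequence eases the difficulty.
Behind these questions are two more basic ones.
What is the best guarantee that any competition can offer under correlation, and does it require giving up Simple Max?

We answer both questions for competitions held in rounds.
The joint law of the outcomes and the forecasters' private signals is unrestricted.
We assume that this law is a common prior, and that contestants see past outcomes but not each other's reports.
A forecaster's \emph{honest score} is the total they would have earned by always reporting according to their posterior.
The \emph{shortfall} of a competition is the expected gap between the largest honest score and the winner's honest score.
Simple Max has no shortfall if everyone is honest, so this quantity isolates the price of incentives.
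Our main result identifies that price with $V_T(n)$, the minimax regret of prediction with $n$ experts over $T$ rounds under the same scoring rule.

\begin{theorem}\label{thm:general}
For every scoring rule $S$ as in Definition~\ref{def:score} there are constants $c_S,C_S,n_S>0$ such that the following hold for all $T\ge1$.
\begin{itemize}
\item[(a)] For $n\ge2$, in every environment, every equilibrium of Simple Max has shortfall at most $C_S V_T(n)$.
\item[(b)] For $n\ge n_S$, there is an environment in which every equilibrium of every mechanism has shortfall at least $c_S V_T(n)$.
\end{itemize}
\end{theorem}

The mechanisms in (b) may know the prior, interact with the forecasters and ask for arbitrary messages.
For mixable rules, such as the quadratic score and the clipped logarithmic score, the two bounds agree in the leading constant.

\begin{theorem}\label{thm:sharp}
Let $S$ be mixable, with mixability constant $\eta$.
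\begin{itemize}
\item[(a)] For all $n$ and $T$, in every environment, every equilibrium of Simple Max has shortfall at most $\frac1\eta\ln(4n+4)+2$.
\item[(b)] For $n\ge3$ and all large enough $T$, there is an environment in which every equilibrium of every mechanism has shortfall at least $\frac1\eta(\ln n-2\ln\ln n-5)$.
\end{itemize}
\end{theorem}

The quadratic score has $\eta=2$.
With a thousand contestants, and each round worth one point, the winner's honest score is therefore on average within $6.2$ points of the best, however long the competition runs.

The upper bounds do not pass through truthfulness.
In \S~\ref{sec:incentives} we build a family of deviations of which, on any realization, at most one can hurt the deviator.
It follows that the best forecaster rarely loses to a score they could have beaten comfortably.
In \S~\ref{sec:efficiency} we combine this with a bound on what luck can add to a score, proved in \S~\ref{sec:concentration}, and we turn any hard instance of online learning into a hard competition.
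In \S~\ref{sec:oneshot} we return to the one-round model of \citet{fltw23} and address their questions about necessity and Bayesian beliefs (Theorem~\ref{thm:oneshot}).

\subsection{Motivating Examples}

\subsubsection*{Random Bias}
\citet{fltw23} consider a coin whose bias is $1/4$ or $3/4$, tossed many times.
If all forecasts are due at once, knowing the bias is worth a constant per toss, and a contestant who merely guesses it looks like an expert half the time.
If forecasts are made toss by toss, an honest contestant soon learns the bias.
Knowing it in advance is then worth only a constant in total, and little is lost by rewarding a guess.

\subsubsection*{Hedging}
A contestant with a small lead who can predict a rival's forecasts may copy them, giving up many points to lock in the lead.
\citet{monroe25} prove that hedging of a similar kind rules out approximately truthful equilibria in one round.
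So we cannot expect reports to be near beliefs.
Nor can we simply compare a strategy with honesty, which may lose the close contests that the strategy wins.

\subsubsection*{Lucky Guessers}
Suppose that an insider's whole advantage is knowing which of $N$ public models will perform best.
Anyone can pick a model at random and pose as an insider, succeeding with probability $1/N$.
If $n$ is much larger than $N$, a mechanism that reliably rewarded insiders would attract more successful impostors than it has prizes.
Imitation of this kind drives results of \citet{fy10} on fund managers and of \citet{ho26} on telling an expert from a quack.
That risk taking can spoil selection in large contests is also known \citep{hk03,fn22}.
Conversely, \citet{aw08} show how to test two forecasters against each other under arbitrary correlation, when one of them knows the true distribution.

\subsection{Our measure: minimax regret}
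The last example suggests that the shortfall should be about the largest possible value of knowing the best of $n$ models in advance.
By minimax duality, this value is $V_T(n)$.
The same quantity measures how far the luckiest of $n$ equally informed gamblers can get ahead of honest play, which is what misleads Simple Max.
This is why the upper and lower bounds meet.

\section{Model}
There are $n\ge2$ forecasters and $T$ rounds.
Round $t$ has an outcome $Y_t$ in a finite set $\Omega$, and reports lie in a compact metric space $\A$.
We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.

\begin{definition}\label{def:score}
A \textbf{scoring rule} is a continuous function $S:\A\times\Omega\to[0,1]$ with two properties.
\begin{itemize}
\item[(i)] Randomizing is unnecessary: for all $a_0,a_1\in\A$ and $\mu\in[0,1]$, some $a\in\A$ has $S(a,y)\ge(1-\mu)S(a_0,y)+\mu S(a_1,y)$ for all $y$.
\item[(ii)] No single report maximizes $S(\cdot,y)$ for every $y$.
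\end{itemize}
It is \textbf{$\eta$-mixable}, for $\eta>0$, if (i) holds with $e^{\eta S}$ in place of $S$.
The largest such $\eta$ is its \textbf{mixability constant}.
\end{definition}

For a mixable rule the largest $\eta$ exists, by compactness and (ii).
Our main example has $b$ binary events per round, so that $\Omega=\{0,1\}^b$ and $\A=[0,1]^b$.
With the normalized inner product $\langle x,x'\rangle=\frac1b\sum_{s} x_sx'_s$ and its norm, the \emph{quadratic score} is $S(a,y)=1-\|a-y\|^2$.
Its mixability constant is $2$ when $b=1$ \citep{vovk98,hkw98}.
The same holds for every $b$: mixing each coordinate and applying H\"older's inequality gives $\eta\ge2$, and restricting to constant outcome vectors gives $\eta\le 2$.
The absolute score $1-|a-y|$ is an example that is not mixable.

\subsection{Beliefs and Accuracy}
Before round $t$, forecaster $i$ receives a private signal $X_{it}$ from a finite set.
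An \emph{environment} is an arbitrary joint law of all signals and outcomes, known to the forecasters.
The information of $i$ in round $t$ is $\F_{it}=\sigma(X_{i1},\dots,X_{it},Y_1,\dots,Y_{t-1})$.
Their \emph{honest report} $p_{it}$ is an $\F_{it}$-measurable maximizer of $\E[S(a,Y_t)\mid\F_{it}]$, with the choice among maximizers fixed as part of the environment.
For the quadratic score, $p_{it}=\E[Y_t\mid\F_{it}]$.
Their \emph{honest score} is
\[ q_i^*=\sum_{t=1}^T S(p_{it},Y_t)~. \]

\subsection{Selection Mechanisms and Incentives}
A \emph{mechanism} is any protocol that exchanges messages with the forecasters, observes the outcomes and names a winner $w\in[n]$.
It may be randomized and tailored to the environment.
It does not see the signals, and it affects neither signals nor outcomes.
Forecasters maximize their probability of winning, and \emph{equilibrium} means mixed Bayes--Nash equilibrium.

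\begin{definition}
A \textbf{leaderboard rule} with tolerance $\zeta\in[0,1]$ collects a confidential report $r_{it}\in\A$ from each forecaster in each round and computes $q_i=\sum_tS(r_{it},Y_t)$.
It selects $i$ with a probability $\pi_i(q_1,\dots,q_n)$ that is nondecreasing in $q_i$ and is zero when $q_i<\max_jq_j-\zeta$.
\textbf{Simple Max} is the case $\zeta=0$, with any rule for ties.
\end{definition}

Under a leaderboard rule, a pure strategy is a sequence of $\F_{it}$-measurable reports.
A mixed strategy draws a pure one independently of everything else.
Simple Max has discontinuous payoffs, and we do not claim that it always has an equilibrium.
We therefore prove the upper bounds for all leaderboard rules, with an extra $2\zeta$ in Theorem~\ref{thm:sharp}(a).
Adding independent uniform noise from $[0,\zeta]$ to the totals before taking the maximum gives a continuous rule for any $\zeta>0$.
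For this rule equilibria always exist, since every game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium \citep{glicksberg52}.

\subsection{Optimality}
\begin{definition}
The \textbf{shortfall} of a strategy profile is $\E[\max_iq_i^*-q_w^*]$.
The \textbf{gain} of a pure strategy $(r_{it})_t$ of forecaster $i$ is the random variable $\sum_t\big(S(r_{it},Y_t)-S(p_{it},Y_t)\big)$.
\end{definition}

The shortfall compares beliefs and not reports, so a winner gets no credit for a lucky gamble.
Corollary~\ref{cor:accuracy} converts it to the accuracy measure of earlier work.

\section{Prediction with Expert Advice}\label{sec:experts}
In each of $T$ rounds, an adversary shows a learner the reports $e_{1t},\dots,e_{Nt}\in\A$ of $N$ experts, the learner picks $a_t\in\A$, and the adversary picks $y_t\in\Omega$.
The learner's regret is $\max_j\sum_tS(e_{jt},y_t)-\sum_tS(a_t,y_t)$.
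Let $V_T(N)$ be the least regret that a deterministic learner can guarantee, with $V_0(N)=0$.
See \citet{cl06} for background.

For a distribution $D$ on $\Omega$, let $\Phi(D)=\max_a\E_D S(a,Y)$.
The set of vectors in $\reals^\Omega$ lying below some $S(a,\cdot)$ is closed and convex.
The minimax theorem therefore gives, for every $f:\Omega\to\reals$,
\begin{equation}\label{eq:minimax}
\min_{a}\max_y\,\{f(y)-S(a,y)\}=\max_D\,\{\E_Df(Y)-\Phi(D)\}~.
\end{equation}
The following is a version of the duality of \citet{aabr09}.

\begin{lemma}\label{lem:dual}
We have
\[ V_T(N)=\max\ \E\Big[\max_{j\in[N]}\sum_tS(e_{jt},Y_t)-\sum_t\Phi(D_t)\Big]~, \]
where the outer maximum is over laws of $(Y_1,\dots,Y_T)$ and experts $e_{jt}$ that are functions of $Y_{<t}$, and $D_t$ is the conditional law of $Y_t$ given $Y_{<t}$.
\end{lemma}
\begin{proof}
For a vector $x\in\reals^N$ of expert totals, put $U_T(x)=\max_jx_j$ and
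\[ U_{t-1}(x)=\max_{e\in\A^N}\min_a\max_y\,\big\{U_t\big(x+(S(e_j,y))_j\big)-S(a,y)\big\}~. \]
By backward induction $V_T(N)=U_0(0)$.
The $U_t$ are continuous, so all extrema are attained and the learner has an optimal measurable strategy.
By \eqref{eq:minimax}, $U_{t-1}(x)=\max_{e,D}\{\E_DU_t(x+(S(e_j,Y))_j)-\Phi(D)\}$.
This is the Bellman equation of the stated maximization.
\end{proof}

\begin{lemma}\label{lem:basic}
\textup{(i)} $V_T(N)$ is nondecreasing in $T$ and $N$, and $V_{T+1}(N)\le V_T(N)+1$.
\textup{(ii)} $V_{k\ell}(2^k)\ge kV_\ell(2)$.
\textup{(iii)} $v_1:=V_1(2)$ lies in $(0,1]$.
\end{lemma}
\begin{proof}
For monotonicity, use Lemma~\ref{lem:dual} and either duplicate an expert or append a deterministic round in which every expert gives the best report.
Playing arbitrarily in one extra round adds at most $1$ to the regret.
For (ii), concatenate $k$ independent optimal instances, with one expert for each way of choosing one of the two experts in each instance.
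For (iii), if $V_1(2)=0$ then any two reports are both dominated by a third.
Applying this repeatedly to the best reports for each $y$ contradicts Definition~\ref{def:score}(ii).
\end{proof}

\begin{lemma}\label{lem:two}
If $S$ has mixability constant $\eta$, then $V_T(2)\le\ln(2)/\eta$ for all $T$, and $V_T(2)\to\ln(2)/\eta$ as $T\to\infty$.
\end{lemma}

The inequality is the guarantee of the Aggregating Algorithm \citep{vovk98}.
Its constant is known to be optimal as the number of experts grows \citep{vovk98,hkw98}.
We need the exact limit for two experts, and include a proof in Appendix~\ref{app:two}.

\section{Incentives under Simple Max}\label{sec:incentives}
Consider a forecaster whose strategy has fallen well behind their own honest score.
We want a way to recover the lost points that almost never lowers the final total, since even a tiny loss may decide a close contest.
The idea is to wait until the deficit reaches a set level, and then report honestly until the original strategy has fallen one level further.
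The points saved in this interval pay for running a two-expert learner, for the rest of the competition, on the original strategy and the honest one.

\begin{lemma}\label{lem:ladder}
Let $h=V_T(2)+1$.
For every pure strategy of forecaster $i$, with total $q_i$, there are pure strategies indexed by $k=0,\dots,T$ whose totals $q_i^k$ satisfy the following on every realization.
\begin{itemize}
\item[(i)] $q_i^k\ge q_i$ for all but at most one $k$.
\item[(ii)] If $q_i^*-q_i\ge(k+1)h$, then $q_i^k>q_i^*-(k+1)h$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $L_t=\sum_{s\le t}\big(S(p_{is},Y_s)-S(r_{is},Y_s)\big)$, where $r_i$ is the given strategy.
Let $\tau_k$ be the first $t\in\{0,\dots,T\}$ with $L_t\ge kh$, or $\infty$ if there is none.
The increments of $L$ are at most $1$, so $kh\le L_{\tau_k}<kh+1$ whenever $\tau_k<\infty$.

Strategy $k$ reports $r_{it}$ for $t\le\tau_k$ and $p_{it}$ for $\tau_k<t\le\tau_{k+1}$.
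In the remaining rounds it follows an optimal learner for the two experts $r_i$ and $p_i$, whose regret is at most $V_T(2)=h-1$.
The information $\F_{it}$ does not depend on anyone's reports, and it determines $r_{is}$ and $p_{is}$ for $s\le t$ and $L_s$ for $s<t$.
So this is a valid strategy.

If $\tau_k=\infty$, then $q_i^k=q_i$.
If $\tau_{k+1}<\infty$, comparing the learner with each expert gives
\begin{align*}
q_i^k&\ge q_i+(L_{\tau_{k+1}}-L_{\tau_k})-(h-1)>q_i~,\\
q_i^k&\ge q_i^*-L_{\tau_k}-(h-1)>q_i^*-(k+1)h~.
\end{align*}
Only one $k$ has $\tau_k<\infty=\tau_{k+1}$, which proves (i).
The hypothesis of (ii) says that $L_T\ge(k+1)h$, so $\tau_{k+1}<\infty$ and (ii) follows.
\end{proof}

We now add up the equilibrium conditions of all forecasters, as in smoothness arguments for the price of anarchy \citep{roughgarden15}.
A harmful deviation costs something only to a forecaster who would have won, so the total harm over all forecasters and levels is at most one prize.

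\begin{prop}\label{prop:equilibrium}
In any equilibrium of a leaderboard rule with tolerance $\zeta$, let $G_i=q_i-q_i^*$. Then the shortfall is at most
\[ \E\max_i\,(G_i)_++2V_T(2)+2+2\zeta~. \]
\end{prop}
\begin{proof}
Fix a realization of the environment and of the pure strategies.
Let $\bar q=\max_jq_j$ and
\[ K_i=\big\lfloor(q_i^*-\bar q-\zeta)_+/h\big\rfloor\le T~. \]
Let $\pi_i$ be the probability that $i$ is selected, and let $\pi_i^k$ be that probability when $i$ alone switches to strategy $k$ of Lemma~\ref{lem:ladder}.
Reports are confidential, so the switch leaves the other totals unchanged.

If $k<K_i$, then $q_i^*-q_i\ge q_i^*-\bar q-\zeta\ge(k+1)h$.
By Lemma~\ref{lem:ladder}(ii), $q_i^k>\bar q+\zeta$, and hence $\pi_i^k=1$.
By Lemma~\ref{lem:ladder}(i), the remaining indices have $\pi_i^k\ge\pi_i$ with at most one exception.
Therefore
\[ \sum_{k=0}^T(\pi_i^k-\pi_i)\ge(1-\pi_i)K_i-\pi_i~. \]
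In equilibrium each term on the left has expectation at most zero.
Summing over $i$ gives
\begin{equation}\label{eq:oneprize}
\E\sum_i(1-\pi_i)K_i\le\E\sum_i\pi_i=1~.
\end{equation}

Let $j$ be the first index maximizing $q_j^*$.
The gap $q_j^*-q_w^*$ vanishes if $w=j$.
Otherwise, since $q_w\ge\bar q-\zeta$,
\[ q_j^*-q_w^*=(q_j^*-\bar q-\zeta)+(\bar q+\zeta-q_w)+G_w\le hK_j+h+2\zeta+\max_i\,(G_i)_+~. \]
Given the realization, $w\ne j$ has probability $1-\pi_j$.
By \eqref{eq:oneprize}, the shortfall is at most $2h+2\zeta+\E\max_i(G_i)_+$.
\end{proof}

\section{Efficiency of Simple Max}\label{sec:efficiency}
To use Proposition~\ref{prop:equilibrium} we must limit what a forecaster can gain by luck.
The next bound holds in every environment, and we prove it in \S~\ref{sec:concentration}.

\begin{prop}\label{prop:mgf}
Let $G$ be the gain of any pure strategy of any forecaster.
\begin{itemize}
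\item[(a)] If $S$ is $\eta$-mixable, then $\E e^{\eta G}\le1$.
\item[(b)] For every $S$ and integer $k\ge1$, with $v=V_{\lceil T/k\rceil}(2)$, we have $\E e^{G/(8v+1)}\le5^k$.
\end{itemize}
\end{prop}

\subsection{Upper bounds}
If $\alpha>0$ and $\E e^{\alpha G_i}\le B$ for each $i\in[n]$, then by Jensen's inequality
\begin{equation}\label{eq:maximal}
\E\max_i\,(G_i)_+\le\tfrac1\alpha\ln(1+nB)~.
\end{equation}

\begin{lemma}\label{lem:luck}
Let $n\ge4$, $k=\lfloor\frac12\log_2n\rfloor$ and $N=2^k$.
For any $n$ gains $G_1,\dots,G_n$ in one environment,
\[ \E\max_i\,(G_i)_+\le(85/v_1)\,V_T(N)~. \]
Moreover, $V_T(n)\le(85/v_1)\,V_T(N)$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:basic} throughout.
If $T<k$, every gain is at most $T\le V_T(2^T)/v_1\le V_T(N)/v_1$.
Suppose that $T\ge k$, and let $v=V_{\lceil T/k\rceil}(2)$.
Then $k\le V_T(N)/v_1$ and $kv\le kV_{\lfloor T/k\rfloor}(2)+k\le V_T(N)+k$.
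Since $n<4^{k+1}$, we have $\ln(1+n5^k)\le k\ln80\le5k$.
By \eqref{eq:maximal} and Proposition~\ref{prop:mgf}(b),
\[ \E\max_i\,(G_i)_+\le5k(8v+1)\le40V_T(N)+45k\le(85/v_1)V_T(N)~. \]
Finally, by Lemma~\ref{lem:dual}, $V_T(n)$ is the expected maximum of $n$ gains of a forecaster who receives no signals.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general}(a) and~\ref{thm:sharp}(a)]
The pure strategies are drawn independently of the environment, so we may condition on them when bounding $\E\max_i(G_i)_+$.
By Lemma~\ref{lem:luck} this expectation is at most $(85/v_1)V_T(n)$.
(For $n<4$, repeat a gain and use the case $n=4$, where $N=2$.)
As $V_T(n)\ge V_T(2)\ge v_1$, Proposition~\ref{prop:equilibrium} gives Theorem~\ref{thm:general}(a) with $C_S=91/v_1$.

For mixable $S$, \eqref{eq:maximal} and Proposition~\ref{prop:mgf}(a) bound the same expectation by $\ln(n+1)/\eta$.
By Lemma~\ref{lem:two}, $2V_T(2)\le\ln(4)/\eta$.
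The shortfall is thus at most $\ln(4n+4)/\eta+2+2\zeta$.
\end{proof}

Earlier work measures beliefs against true probabilities.
Take the quadratic score with $b$ events per round, so that there are $m=bT$ events.
Let $\theta_t$ be the mean of $Y_t$ given $Y_{<t}$ and everyone's signals up to round $t$, and let $a_i=1-\frac1T\sum_t\|p_{it}-\theta_t\|^2$.

\begin{corollary}\label{cor:accuracy}
In every environment, every equilibrium of Simple Max satisfies
\[ \E\big[\max_ia_i-a_w\big]\le\sqrt{\frac{2b\ln n}{m}}+\frac bm\Big(\frac12\ln(4n+4)+2\Big)~. \]
\end{corollary}
\begin{proof}
Let $M_i=\sum_t\langle2p_{it}-\mathbf 1,Y_t-\theta_t\rangle$.
Expanding the squares gives $T(a_i-a_w)=q_i^*-q_w^*-M_i+M_w$.
Each $M_i$ is a sum of $T$ martingale differences, each conditionally confined to an interval of length $1$.
By Hoeffding's lemma, $\E\max_iM_i$ and $\E\max_i(-M_i)$ are both at most $\sqrt{T\ln(n)/2}$.
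Now apply Theorem~\ref{thm:sharp}(a).
\end{proof}

The first term is the sampling error that appears in the analysis of honest forecasters.
Strategic behavior contributes only the second, which is of lower order.

\subsection{Lower bounds}
We now make the lucky guessers example precise.

\begin{prop}\label{prop:reduction}
Let $N\ge1$ and $\lambda\in(0,1)$.
Let $\alpha>0$ and $B\ge1$ be such that $\E e^{\alpha G}\le B$ for all gains in all $T$-round environments.
Then there is an environment in which every equilibrium of every mechanism has shortfall at least
\[ (1-\lambda)V_T(N)-\frac1\alpha\left(\frac{N\ln(nNB)}{\lambda n}+\frac1n\right)~. \]
\end{prop}
\begin{proof}
Take a law for $Y=(Y_1,\dots,Y_T)$ and experts that attain the maximum in Lemma~\ref{lem:dual}.
Let $J=J(Y)\in[N]$ be an expert with the largest total.
Independently of $Y$, let $I=0$ with probability $\lambda$, and otherwise let $I$ be uniform on $[n]$.
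Before the first round, forecaster $I$ receives the signal $J$ if $I\neq0$, and everyone else receives $\bot$.
There are no later signals.

\emph{The insider's advantage.}
The signal $\bot$ says nothing about $Y$.
We give all its recipients the same honest reports, whose expected total is $\E\sum_t\Phi(D_t)$.
Likewise, we give all recipients of signal $j$ the same honest reports, defined arbitrarily on histories that are impossible under $j$.
Let $G^j$ be the gain of an uninformed forecaster who submits the latter reports.
The insider's honest score then exceeds everyone else's by $A=G^J$, which is a function of $Y$.
The insider could follow expert $J$, and honest reports maximize the expected score, so $\E A\ge V_T(N)$.
Set $x=\ln(nNB)/\alpha$.
Since $z_+\le e^{\alpha z}/\alpha$ for all $z$,
\begin{equation}\label{eq:advantage}
\E(A-x)_+\le\sum_{j=1}^N\E(G^j-x)_+\le\frac{NBe^{-\alpha x}}{\alpha}=\frac1{\alpha n}~.
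\end{equation}

\emph{The insider rarely wins.}
Fix a mechanism and an equilibrium.
Let $f_i(j,y)$ be the probability that $i$ wins when the outcomes are $y$, forecaster $i$ plays as on signal $j$, and all others play as on signal $\bot$.
Then $\beta_i:=\Pr[w=i\mid I=i]=\E f_i(J,Y)$.

Let $i$ deviate only on signal $\bot$, by drawing $j$ uniformly from $[N]$ and playing as on signal $j$.
The probability that $I=0$ and $i$ wins becomes $\frac\lambda N\E\sum_jf_i(j,Y)\ge\lambda\beta_i/N$.
The deviation is not profitable, so in equilibrium $\Pr[w=i,\ I\ne i]\ge\lambda\beta_i/N$.
Summing over $i$ gives $\sum_i\beta_i\le N/\lambda$, and hence
\begin{equation}\label{eq:rare}
\Pr[w=I]=\frac{1-\lambda}n\sum_i\beta_i\le\frac N{\lambda n}~.
\end{equation}

\emph{The shortfall.}
The gap $\max_iq_i^*-q_w^*$ is nonnegative, and it equals $A_+$ when $I\ne0$ and $w\ne I$.
So the shortfall is at least
\[ (1-\lambda)\E A_+-\E\big[A_+\ind{w=I}\big]\ge(1-\lambda)V_T(N)-x\Pr[w=I]-\E(A-x)_+~. \]
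Substituting \eqref{eq:advantage} and \eqref{eq:rare} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Take $\lambda=\frac12$ and $N$ as in Lemma~\ref{lem:luck}, so that $2\le N\le\sqrt n$.
Proposition~\ref{prop:mgf}(b) with $k=1$ allows $B=5$ and $1/\alpha=8V_T(2)+1\le(9/v_1)V_T(N)$.
By Proposition~\ref{prop:reduction}, the shortfall is at least
\[ V_T(N)\left(\frac12-\frac9{v_1}\Big(\frac{2\ln(5n^{3/2})}{\sqrt n}+\frac1n\Big)\right)~. \]
Once $n$ exceeds a threshold depending only on $v_1$, this is at least $V_T(N)/4$.
By Lemma~\ref{lem:luck}, $V_T(N)/4\ge(v_1/340)V_T(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Take $\alpha=\eta$, $B=1$ and $\lambda=1/\ln n$, and let $N\ge1$ be the largest power of two not exceeding $n/\ln^2n$.
The subtracted term in Proposition~\ref{prop:reduction} is at most $(2+\frac13)/\eta$.
By Lemmas~\ref{lem:basic} and~\ref{lem:two},
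\[ \lim_{T\to\infty}(1-\lambda)V_T(N)\ge\frac{(1-\lambda)\ln N}\eta\ge\frac{\ln N-1}\eta\ge\frac{\ln n-2\ln\ln n-\ln2-1}\eta~. \]
Since $\frac73+\ln2+1<5$, the bound holds for all large $T$.
\end{proof}

\section{Concentration Bound}\label{sec:concentration}
Part (a) of Proposition~\ref{prop:mgf} is the known supermartingale property of mixable rules \citep{ckzv10}.
For part (b), we observe that a gamble with a good chance of a large gain would let a two-expert learner beat the posterior in expectation.
We then iterate, as in the proof of the John--Nirenberg inequality.

\begin{proof}[Proof of Proposition~\ref{prop:mgf}]
We drop the forecaster's index.
Let $g_t=S(r_t,Y_t)-S(p_t,Y_t)\le1$, which is $\F_{t+1}$-measurable for $t<T$.

(a) For $\mu\in(0,1)$, let $a$ be the report obtained from mixability by giving weight $1-\mu$ to $p_t$ and $\mu$ to $r_t$.
By the optimality of $p_t$,
\[ 0\ge\eta\,\E[S(a,Y_t)-S(p_t,Y_t)\mid\F_t]\ge\E\big[\ln\big(1+\mu(e^{\eta g_t}-1)\big)\mid\F_t\big]~. \]
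Dividing by $\mu$ and letting $\mu\to0$ gives $\E[e^{\eta g_t}\mid\F_t]\le1$.
Successive conditioning yields $\E e^{\eta G}\le1$.

(b) Split the rounds into at most $k$ consecutive blocks of length at most $\lceil T/k\rceil$.
Fix a round $s$, and let $E_s$ be the event that $g_s+\dots+g_t\ge8v$ for some $t\ge s$ in the block of $s$.
From round $s$ on, let $r'$ follow $r$ through the first such $t$, and follow $p$ afterwards.
Run an optimal learner on the experts $p$ and $r'$ from round $s$ to the end of the block.
Over these rounds, its total minus that of $p$ is always at least $8v\ind{E_s}-v$.
Its report in round $t$ is $\F_t$-measurable, so this difference has mean at most zero given $\F_s$.
As $v>0$, we conclude that $\Pr[E_s\mid\F_s]\le1/8$.

Now keep a running sum of the $g_t$ from the start $s$ of a block, and reset it to zero whenever it reaches $8v$.
Let $R$ be the number of resets in the block.
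Whether a reset occurs in round $t-1$ is determined by $\F_t$.
Applying the previous bound after each reset therefore gives $\Pr[R\ge j\mid\F_s]\le8^{-j}$.
The running sum is always below $8v+1$, so the block's total $G'$ is at most $(R+1)(8v+1)$.
Hence
\[ \E\big[e^{G'/(8v+1)}\mid\F_s\big]\le\sum_{j\ge0}e^{j+1}8^{-j}<5~. \]
Successive conditioning over the blocks finishes the proof.
\end{proof}

\section{Correlation in a Single Round}\label{sec:oneshot}
When all $m$ binary events must be forecast at once, some restriction on correlation is needed.
We now identify it in the model of \citet{fltw23}, which has no common prior.
Here $T=1$ and $S$ is the quadratic score on $\{0,1\}^m$.

Let $\Pc$ be a class of distributions on $\{0,1\}^m$ that contains every product distribution, including the point masses.
Forecaster $i$ has a belief $D_i\in\Pc$ with mean $p_i$, and the truth is some $D\in\Pc$ with mean $\theta$.
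The accuracy of $i$ is $a_i=1-\|p_i-\theta\|^2$.
A message is \emph{undominated} if no other message has a strictly larger win probability, under $D_i$, against every profile of rival messages.
A mechanism is \emph{$(\epsilon,\delta)$-accurate} for $\Pc$ if $\Pr[a_w\ge\max_ia_i-\epsilon]\ge1-\delta$ for all such beliefs, truths and undominated messages.
In this section, mechanisms have compact metric message spaces and continuous win probabilities.
This includes all mechanisms with finitely many messages.

\begin{definition}
The \textbf{tail} of $\Pc$ is
$u(z)=\sup_{D\in\Pc}\sup_{\|d\|=1}\Pr_D\big[\langle d,Y-\E_DY\rangle>z\big]$.
\end{definition}

The number of forecasters that a competition can handle is governed by the reciprocal of the tail.

\begin{theorem}\label{thm:oneshot}
Let $\epsilon\in(0,1)$ and $\delta\in(0,\frac12]$.
\begin{itemize}
\item[(a)] If some mechanism for $n$ forecasters is $(\epsilon,\delta)$-accurate for $\Pc$, then $n\,u(\sqrt\epsilon)\le2$.
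\item[(b)] If $n\,u(\epsilon/11)\le\delta\epsilon^2/121$, then a mechanism that asks only for marginal probabilities, and does not depend on $\Pc$, is $(\epsilon,\delta)$-accurate for $\Pc$.
The guarantee also holds for forecasters who best respond to any joint belief about $Y$ and their rivals' reports, provided that its marginal on $Y$ is $D_i$.
\end{itemize}
\end{theorem}
\begin{proof}
For a unit vector $d$ and $\gamma\ge0$, extending $S$ to reports in $\reals^m$, we have
\begin{equation}\label{eq:shift}
S(p+\gamma d,y)-S(p,y)=2\gamma\langle d,y-p\rangle-\gamma^2~.
\end{equation}

(a) Fix $D\in\Pc$ with mean $p$ and a unit vector $d$, and let $E=\{y:\langle d,y-p\rangle>\sqrt\epsilon\}$.
Let $p'$ be the projection of $p+\sqrt\epsilon\,d$ onto $[0,1]^m$.
Projection can only raise scores, so \eqref{eq:shift} gives $S(p',y)>S(p,y)+\epsilon$ for $y\in E$.

Take a mixed equilibrium of the game in which everyone believes $D$.
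Its messages are almost surely best responses, and hence undominated.
Some forecaster $i$ wins with probability at most $1/n$.
Let $i$ deviate to a message that is undominated for the product belief with mean $p'$, such as a best response to a fixed profile.
For $y\in E$, apply the accuracy guarantee with this belief for $i$, belief $D$ for the others, and the point mass at $y$ as the truth.
Only $i$ is within $\epsilon$ of the best, so $i$ wins on outcome $y$ with probability at least $1-\delta$.
The deviation is not profitable, so $(1-\delta)D(E)\le1/n$.

(b) Let $z=\epsilon/11$, so that $u(z)\le\delta z^2/n$.
With probability $1-\delta/2$, use a continuous leaderboard rule with tolerance $z$.
Otherwise use the lottery of \citet{witkowski23}, which selects $i$ with probability $\frac1n\big(1+q_i-\frac1{n-1}\sum_{j\ne i}q_j\big)$.

Consider a report $p_i+\gamma d$ with $\|d\|=1$ and $\gamma>2z$, and replace it by $p_i$.
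By \eqref{eq:shift}, the expected score rises by $\gamma^2$, so the lottery contributes an extra $\delta\gamma^2/(2n)>2\delta z^2/n$ to the win probability.
The realized score falls only if $\langle d,Y-p_i\rangle>z$, so the loss from the leaderboard is at most $u(z)$.
Both estimates hold however the rivals' reports are correlated with $Y$.
Thus the replacement is strictly better, and every report that we must consider is within $2z$ of $p_i$.

The score of such a report is within $4z$ of $S(p_i,Y)$.
So when the leaderboard is used, $S(p_w,Y)\ge\max_iS(p_i,Y)-9z$.
Let $j$ maximize $a_j$. For each $i$,
\[ a_j-a_i=S(p_j,Y)-S(p_i,Y)+2\langle p_i-p_j,Y-\theta\rangle~. \]
As $\|p_i-p_j\|\le1$, the last term is at most $2z$ for all $i$, except with probability $n\,u(z)\le\delta/2$.
Hence $a_j-a_w\le11z=\epsilon$ with probability at least $1-\delta$.
\end{proof}

\subsection{Example: Block Correlation}
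Under $(b,c)$-block correlation, each event $t$ lies in a set $B_t$ of at most $b$ events, and conditioning on the events outside $B_t$ moves its mean by at most $c$.
The coloring method of \citet{janson04} bounds the tail.
Join each $t$ to the other members of $B_t$.
Any $k$ vertices span at most $k(b-1)$ edges, so the graph has a proper coloring with $2b$ colors.
Hoeffding's lemma, applied successively within each color, and H\"older's inequality across colors give, for $x\in\reals^m$,
\[ \ln\E\exp\Big(\sum_tx_t(Y_t-\E Y_t)\Big)\le c\sum_t|x_t|+\frac b4\sum_tx_t^2~. \]
Hence $u(z)\le e^{-m(z-c)^2/b}$ for $z>c$.
For $c\le\epsilon/20$, Theorem~\ref{thm:oneshot}(b) thus applies with $O(b\log(n/(\epsilon\delta))/\epsilon^2)$ events.
Block structure is not needed, however.
If the covariance matrices merely have operator norm at most $b$, Chebyshev's inequality gives $u(z)\le b/(mz^2)$.

\section{Discussion}

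\subsection{Simultaneous events}
The rounds in Theorems~\ref{thm:general} and~\ref{thm:sharp} need not take place in real time.
For elections held on one day, the organizer can fix an order on the races and ask each contestant for a model that forecasts each race from the results of the earlier ones.
Such a model is exactly a pure strategy in an environment whose signals all arrive at the start.
Scoring it takes one evaluation per race.

\subsection{The role of the assumptions}
The guarantees for Simple Max need some agreement between beliefs and reality.
Suppose that one forecaster insists that every outcome will be $0$ and reports $0$, while another insists on $1$ and reports $0.01$.
Each is sure of winning, so neither wants to deviate.
If a tenth of the outcomes are $1$, the second forecaster wins despite far worse beliefs.
The lottery in Theorem~\ref{thm:oneshot}(b) removes this kind of indifference, and Multiplicative Weights does not have it.
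Our results therefore complement guarantees in undominated strategies and do not subsume them.

\subsection{Future work}
Proposition~\ref{prop:equilibrium} relies on rivals being unable to react to a deviation, and we do not know what survives with a public leaderboard.
Lemma~\ref{lem:ladder} uses bounded scores, which leaves out the unclipped logarithmic score.
The two halves of Theorem~\ref{thm:sharp} differ by $O(\log\log n)$, and those of Theorem~\ref{thm:oneshot} differ polynomially in $\epsilon$ and $\delta$.
Finally, we have treated information as free.
When it is costly to acquire, the choice of mechanism also affects how good the best forecaster is.

\appendix

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
Fix $\eta'>\eta$.
It suffices to show that $\lim_TV_T(2)\ge\ln(2)/\eta'$.
Define the continuous function
\[ F(D)=\frac1{\eta'}\sum_yD(y)\ln D(y)-\Phi(D)~. \]
Suppose that $Y\sim D$, that $J$ is a random bit, and that $D^J$ is the law of $Y$ given $J$.
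Writing $\mathrm I$ for mutual information,
\begin{equation}\label{eq:info}
\E F(D^J)-F(D)=\frac{\mathrm I(J;Y)}{\eta'}-\big(\E\Phi(D^J)-\Phi(D)\big)~.
\end{equation}

\paragraph{The function $F$ is not convex.}
This is a form of the curvature criterion of \citet{erw12}.
Suppose that $F$ is convex.
Take reports $a_0,a_1$ and positive weights $\mu_0+\mu_1=1$, and let $f(y)=\frac1{\eta'}\ln\sum_j\mu_je^{\eta'S(a_j,y)}$.
Given any $D$, draw $Y\sim D$ and then draw $J$ with $\Pr[J=j\mid Y]=P(j\mid Y):=\mu_je^{\eta'(S(a_j,Y)-f(Y))}$.
Then
\[ \E f(Y)=\E S(a_J,Y)-\frac1{\eta'}\E\ln\frac{P(J\mid Y)}{\mu_J}\le\E\Phi(D^J)-\frac{\mathrm I(J;Y)}{\eta'}\le\Phi(D)~. \]
The first inequality holds because the expected logarithm equals $\mathrm I(J;Y)$ plus a relative entropy.
The second follows from \eqref{eq:info} and Jensen's inequality.
By \eqref{eq:minimax}, some report $a$ has $S(a,\cdot)\ge f$.
So $S$ is $\eta'$-mixable, contrary to the choice of $\eta'$.

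\paragraph{A hard instance.}
There is therefore a segment of distributions on which $F$ rises above its chord.
Let $D$ maximize $F$ minus the chord on this segment.
It is an interior point, so $D\pm d$ lie in the segment for some $d\ne0$.
For every random $Z\in[-1,1]$ with mean zero, we then have
\begin{equation}\label{eq:split}
\E F(D+Zd)\le F(D)~.
\end{equation}

Let $J$ be a fair bit.
Recursively, let $\nu_t=\Pr[J=1\mid Y_{<t}]$, and draw $Y_t$ from $D+(J-\nu_t)d$.
Given $Y_{<t}$ alone, $Y_t$ has law $D$.
Let expert $j\in\{0,1\}$ give a best report for the distribution $D+(j-\nu_t)d$.
Applying \eqref{eq:info} and \eqref{eq:split} conditionally on $Y_{<t}$, the expected score of expert $J$ in round $t$ is at least $\Phi(D)+\mathrm I(J;Y_t\mid Y_{<t})/\eta'$.
By Lemma~\ref{lem:dual} and the chain rule,
\[ V_T(2)\ge\mathrm I(J;Y_1,\dots,Y_T)/\eta'~. \]
Pinsker's inequality gives $\mathrm I(J;Y_t\mid Y_{<t})\ge\frac12\big(\sum_y|d(y)|\big)^2\,\E[\nu_t(1-\nu_t)]$.
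The left sides sum to at most $\ln2$, so $\E[\nu_t(1-\nu_t)]\to0$.
The conditional entropy of $J$ given $Y_1,\dots,Y_T$ therefore tends to zero, and $\mathrm I(J;Y_1,\dots,Y_T)\to\ln2$. \qed

\end{document}
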